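# The Exact Feasibility Threshold of Euclidean Distance Matrix Optimization with Random Ordinal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euclidean distance matrix optimization with ordinal constraints (EDMOC) looks for $n$ points in $\mathbb R^r$ whose distances weakly follow a prescribed ranking. A nonzero solution always exists for $r\ge n-2$, while for smaller $r$ all points may be forced to coincide. We determine, for almost every ranking, the exact dimension at which this crowding stops. Let $L$ be the largest size of a matching that consists of an initial and a final segment of the ranking. For a uniformly random ranking, with probability tending to one, a nonzero solution exists if and only if $r\ge n-L$. Moreover, $L/\sqrt n$ has an explicit nondegenerate limit law, and every solution near the threshold has almost all its distances nearly equal. In particular, almost every ranking needs dimension $n-O_{\mathbb P}(\sqrt n)$ for a strict realization, which improves the bound $(1/2-o(1))n$ of Bilu and Linial.

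## 1 Introduction

A matrix $D$ is a Euclidean distance matrix (EDM) of embedding dimension at most $r$ if $D_{ij}=\|x_i-x_j\|^2$ for some $x_1,\dots,x_n\in\mathbb R^r$. Equivalently, $D$ has zero diagonal, $-JDJ\succeq0$ and $\operatorname{rank}(JDJ)\le r$, where $J=I-\frac1n\mathbf 1\mathbf 1^T$. In nonmetric multidimensional scaling [9] the data is a ranking of the $m=\binom n2$ pairs. The EDMOC model [10, 12] imposes this ranking on $D$ as a chain of weak inequalities. The zero matrix is always feasible, and the model is informative only when something else is.

Lu, Zhang and Li [12] raised the question of when this happens. They proved that $r\ge n-2$ suffices for every ranking, and they gave a ranking of the pairs of four points that forces collapse on the line. They also observed that randomly added constraints may make nontrivial solutions hard to find. The range $r<n-2$ was left largely open.

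More has been written about strict inequalities. Dimension $n-2$ again suffices, by a theorem of Guttman; see [11] and [1]. Bilu and Linial [3] counted sign patterns to show that almost every ranking needs dimension at least $(1/2-o(1))n$. Even for the worst ranking, the best lower bound recorded in the recent paper [13] is $\lfloor n/2\rfloor+1$. Such counting does not directly apply to EDMOC, because a single configuration with many ties satisfies a large number of rankings.

**Our Contributions.** For a uniformly random ranking we prove the following.

- The least dimension with a nonzero solution is exactly $n-L$, where $L$ can be read from the two ends of the ranking (Theorem 2.4). A solution in this dimension is explicit.
- The saving $L$ has order $\sqrt n$, and its limit law is given by a Poisson process (Proposition 2.3).
- All nonzero solutions near the threshold are degenerate: apart from $O(n^{0.6})$ pairs, their distances are asymptotically equal (Theorem 2.5).

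In spectral terms, we must bound the multiplicity of the extreme eigenvalue of *every* monotone entrywise transform of one random matrix. We combine nets with the exposure of independent rows, a scheme familiar from the invertibility of random matrices [14]. Positive semidefiniteness is what makes it effective here. If a small random set of points is deleted from a configuration of low rank, the remaining points are still nearly affinely dependent, and this strongly restricts the deleted rows. This argument alone loses logarithmic factors, and two refinements in Section 4 remove the loss.

Section 2 states the results. Section 3 develops the basic estimate, and Section 4 uses it to describe solutions of low rank. Section 5 concludes. The exact threshold is derived in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_G=(y^TGy)^{1/2}$. The principal submatrix of $Y$ on $T$ is $Y[T]$. Put $\ell=\log n$. The relation $x\lesssim y$ means $x\le\ell^Cy$ for all large $n$, where $C$ does not depend on $n$, the ranking or the solution. We write $x\approx y$ if $x\lesssim y\lesssim x$. "Whp" means with probability tending to one.

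## 2 Feasibility under a Random Ranking

### 2.1 Statement of the Problem

Let $\pi=(\alpha_1,\dots,\alpha_m)$ list the pairs of $[n]$ from shortest to longest. Let $F(\pi,r)$ be the set of EDMs of embedding dimension at most $r$ with $D_{\alpha_1}\le\dots\le D_{\alpha_m}$. Define
$$r(\pi)=\min\{r: F(\pi,r)\ne\{0\}\}.$$
The paper [12] asks both for nonzero solutions and for *nontrivial* ones, whose off-diagonal entries are not all equal. A regular simplex needs dimension $n-1$, and $r(\pi)\le n-2$. So $r(\pi)$ is the threshold for both questions.

### 2.2 Preliminary Properties of Rankings

Give $\alpha_s$ the *position* $s$ if $s\le m/2$, and the position $s-m-1$ otherwise.

**Definition 2.1.** A *window* is a set $\{\alpha_1,\dots,\alpha_a\}\cup\{\alpha_{m-b+1},\dots,\alpha_m\}$ with $a,b\ge0$. Its two parts are its *short* and its *long* pairs, and $\alpha_{a+1},\alpha_{m-b}$ are its *boundary* pairs. It is a *matching window* if its pairs are disjoint. The largest size of a matching window is denoted by $L=L(\pi)$.

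**Proposition 2.2.** For every $\pi$ we have $r(\pi)\le n-L(\pi)$.

*Proof.* Take a largest matching window and $n-L$ orthonormal vectors. Assign one vector $x$ to each pair of the window, and one to each remaining point. Place the two points of a short pair at $x$, and those of a long pair at $x$ and $-x$. The squared distances are $0$ on short pairs, $4$ on long pairs and $2$ elsewhere. ∎

Consider a Poisson process of intensity $4$ on $\{(x,y)\in\mathbb R^2:x<y\}$. Call an open interval *free* if there is no point of the process with both coordinates in it. Let $\xi$ be the supremum of $a+b$ over free intervals $(-b,a)$ with $a,b\ge0$.

**Proposition 2.3.** For uniform $\pi$, the variable $L/\sqrt n$ converges in distribution to $\xi$. For $t>0$,
$$e^{-2t^2}\le\mathbb P(\xi\ge t)\le(1+4t^2)e^{-2t^2}.$$

*Proof.* Fix $K$. The pairs with positions in $[-K\sqrt n,K\sqrt n]$ can be replaced by independent uniform pairs, at a total variation cost $O(1/n)$. Two such pairs meet with probability $(4+o(1))/n$. These meeting events are pairwise independent, and each is independent of the family of those that share no position with it.

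The Chen–Stein process approximation [2] therefore has error $O(n^{3/2}\cdot n^{-2})$. After division by $\sqrt n$, the positions of meeting pairs converge to the Poisson process on $[-K,K]^2$. The variable $\min(\xi,K)$ is an almost surely continuous function of this process, which gives the convergence.

A fixed interval of length $t$ is free with probability $e^{-2t^2}$. If $\xi\ge t$, take the largest $s\in[-t,0]$ such that $(s,s+t)$ is free. Either $s=0$, or the process has a point $(x,y)$ with $y=s+t\in[0,t]$ and $y-t<x$. By the Mecke formula, the expected number of such points with $(y-t,y)$ free is $4t^2e^{-2t^2}$. ∎

### 2.3 Main Results

**Theorem 2.4.** For uniform $\pi$, whp $r(\pi)=n-L(\pi)$. Consequently $(n-r(\pi))/\sqrt n$ converges in distribution to $\xi$.

*Proof.* See the Appendix. ∎

**Theorem 2.5.** Fix $c>0$ and let $r\le n-\sqrt n\,\ell^{-c}$. Whp every nonzero $D\in F(\pi,r)$ can be scaled so that $|D_\alpha-1|\le\ell^{-c}$ for all pairs $\alpha$ other than the $2n^{0.6}$ shortest and the $2n^{0.6}$ longest.

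*Proof.* See Section 4.3. ∎

**Remark.** By Theorem 2.4, crowding occurs whp if $(n-r)/\sqrt n\to\infty$, and whp it does not occur if $(n-r)/\sqrt n\to0$. A strict realization is a nonzero solution, so whp it also needs dimension at least $n-L$.

## 3 A Deletion Approach

We use the following standard inequalities [5, 6, 15].

- *Bernstein.* A sum of independent centered scalars, vectors or symmetric matrices of polynomial size, with norms $O(1)$ and total variance parameter $v$, has norm $\lesssim1+\sqrt v$ outside probability $e^{-\ell^4}$. Freedman's inequality gives the same upper tail for a martingale with increments at most $1$ and predictable variance at most $v$.
- *Gaussian concentration.* A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. Each of its tails at distance $t$ from the mean is at most $e^{-t^2/2K^2}$.
- *Convex concentration.* The same upper tail holds for a convex $K$-Lipschitz function of independent variables, each lying in an interval of length one.

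### 3.1 Tackling the Ordinal Constraints

Let $Q$ be the least power of two with $Q\ge n^5$, and let $\mathbb U=\{(j-\frac12)/Q:1\le j\le Q\}$. Give the pairs independent uniform *labels* $U_{ij}\in\mathbb U$. Whp they are distinct, and in that case sorting them increasingly gives a uniform $\pi$.

The letter $p$ always denotes a power of two in $[n^{-2},\frac12]$. Put $\mathbb U_p=\{u:u<p\text{ or }u>1-p\}$. Let $\Gamma_p$ be the graph of pairs with labels in $\mathbb U_p$, identified with its adjacency matrix. It has the law $G(n,2p)$. Let $p_0,p_1,p_2$ be the least values of $p$ that are at least
$$1/(8n),\qquad n^{-1.4},\qquad \ell n^{-1.5},$$
respectively. The *shells* are $\mathbb U_{p_0}$ and the sets $\mathbb U_p\setminus\mathbb U_{p/2}$ for $p>p_0$. They are indexed by $p\ge p_0$.

For $\varphi:\mathbb U\to\mathbb R$, let $\varphi(U)$ be the symmetric matrix with zero diagonal and entries $\varphi(U_{ij})$. Put $Z_\varphi=\varphi(U)-(\mathbb E\varphi)(\mathbf 1\mathbf 1^T-I)$.

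**Lemma 3.1.** Whp the following statements hold for all $p$.

(a) The graph of labels below $1/2$ has diameter at most two. The degrees of $\Gamma_p$ are $\lesssim1+np$. If $p\ge p_0$, each half of $\mathbb U_p$ contains at least $n^2p/4$ labels.

(b) If $\varphi$ vanishes outside $\mathbb U_p$, satisfies $|\varphi|\le h$, and is piecewise monotone with at most $n$ pieces, then $\|Z_\varphi\|\lesssim h\sqrt{1+np}$.

*Proof.* Part (a) follows from Chernoff's bound. Put $\rho=\sqrt{1+np}$. Bernstein's inequality gives $\|\Gamma_p-\mathbb E\Gamma_p\|\lesssim\rho$.

By integrating over level sets, it suffices to prove (b) for the indicator of a set $W\subset\mathbb U_p$ that is a union of at most $n$ intervals. It is then enough to bound
$$Y=1_W(U)-\frac{\mathbb P(U_{12}\in W)}{2p}\Gamma_p.$$
For $S,S'\subset[n]$ put $N=\mathbf 1_S^T\Gamma_p\mathbf 1_{S'}$. There are $e^{O(n\ell)}$ triples $(W,S,S')$. Hoeffding's inequality, conditionally on $\Gamma_p$, shows that whp all of them satisfy
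$$|\mathbf 1_S^TY\mathbf 1_{S'}|\lesssim\min(N,\sqrt{nN}).$$
The bound on $\Gamma_p-\mathbb E\Gamma_p$ implies that either $N\le4p|S||S'|$ or $N\lesssim\rho\sqrt{|S||S'|}$. In both cases $|\mathbf 1_S^TY\mathbf 1_{S'}|\lesssim\rho\sqrt{|S||S'|}$.

We now pass from discrepancy to norm, as in [4]. A unit vector with $x_1\ge\dots\ge x_n\ge0$ is a combination of the unit vectors $\mathbf 1_{[j]}/\sqrt j$ with total weight $\sum_jx_j(\sqrt j-\sqrt{j-1})=O(\sqrt\ell)$. Splitting general vectors by sign gives $\|Y\|\lesssim\rho$. ∎

Call the labels *typical* if they are distinct and satisfy Lemma 3.1.

A *profile* is a nonincreasing function $f:\mathbb U\to[-3,1]$ that is nonnegative below $1/2$ and nonpositive above $1/2$. Put
$$X_f=I+f(U),\qquad q(v)=v^TX_fv,\qquad V=\mathbf 1^\perp.$$
The profile is *admissible* if $q\ge0$ on $V$. Its *nullity* $k$ is then the dimension of $\{v\in V:q(v)=0\}$. For $p\le1/4$ define
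$$b(p)=\max_{u\notin\mathbb U_p}|f(u)|,\qquad\sigma(p)=b(p)\sqrt{1+np}.$$

**Lemma 3.2.** Let the labels be typical.

(a) Each nonzero $D\in F(\pi,r)$ is a positive multiple of $\mathbf 1\mathbf 1^T-X_f$, where $f$ is admissible with nullity $k\ge n-1-r$.

(b) Each admissible $f$ satisfies $\max_p\sigma(p)\lesssim1$ and $\|JX_fJ\|\lesssim1$.

*Proof.* (a) Let $d$ be the largest entry of $D$ with label below $1/2$. Diameter two gives $D_{ij}\le4d$ for all pairs, so $d>0$. Set $f(U_{ij})=1-D_{ij}/d$ and extend $f$ to a profile. Then $JX_fJ=-JDJ/d$.

(b) Put $s=1+\max_p\sigma(p)$ and $Z=Z_f$. Summing Lemma 3.1(b) over the shells gives $\|Z\|\lesssim s$. Admissibility gives $JZJ\succeq-4I$, and $\operatorname{tr}(JZJ)\le\|Z\|\le4n$. So the nuclear norm of $JZJ$ is at most $12n$, and
$$\|Z\|_F^2\le\|JZJ\|_F^2+2\|Z\|^2\lesssim ns.$$
On at least one half of $\mathbb U_p$ we have $|f-\mathbb Ef|\ge b(p)/2$. Hence $\|Z\|_F^2\ge n^2p\,b(p)^2/8$ for $p\ge p_0$. For $p<p_0$ we have $\sigma(p)\le6$. Thus $s^2\lesssim s$, and both claims follow. ∎

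The next lemma approximates all admissible profiles by a small family.

**Lemma 3.3.** For each $\delta\in[n^{-3/4},1]$ there are a function $h>0$ on $\mathbb U$ and a deterministic family of *$\delta$-codes*, the logarithm of whose size is $\lesssim1/\delta$. A code consists of a partition of $\mathbb U$ into $\lesssim1/\delta$ intervals, called *blocks*, and a profile $g$. Both $g$ and $h$ are constant on blocks.

For typical labels, $\sum_{j\ne i}h(U_{ij})^2\le\delta^2$ for every $i$, and every admissible $f$ has a code with the following properties.

(i) On each block, $f$ oscillates by at most $h$, and $g$ is within $n^{-5}$ of the mean of $f$.

(ii) $\|X_f-X_g\|\le\delta$.

(iii) For independent uniform $u,u'\in\mathbb U$ and each $p\le1/4$, we have $\mathbb P(|g(u)-g(u')|\ge b(p))\ge p$.

*Proof.* On the shell indexed by $p$, put $h=\delta\ell^{-C}(1+np)^{-1/2}$ with $C$ large. The degree bound gives the claim on $h$.

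By Lemma 3.2, $|f|\lesssim(1+np)^{-1/2}$ on this shell. Cut $\mathbb U$ at all the points $p$ and $1-p$, and wherever $\lfloor f/h\rfloor$ changes. This gives $\lesssim1/\delta$ blocks. Let $g$ be the block mean of $f$, rounded away from zero to a multiple of $n^{-5}$. A block and its value are described by $O(\ell)$ bits, which bounds the number of codes.

Property (i) is clear. Lemma 3.1(b), applied on each shell to $f$ minus its block means, gives (ii).

For (iii), suppose that $b(p)$ is attained below $1/2$; the other case is symmetric. Then $g\ge b(p)$ on $\{u<p\}$ and $g\le0$ on $\{u>1/2\}$. So the probability is at least $2\cdot p\cdot\frac12$. ∎

### 3.2 Tackling the Rank Constraint

For $T\subset[n]$, let $V_T$ be the space of vectors in $V$ supported on $T$. If $Y$ is positive definite on $V_T$, let $Y_T^{-1}$ be the inverse of its compression to $V_T$, extended by zero. It depends only on $Y[T]$, and
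$$y^TY_T^{-1}y=\max_{0\ne v\in V_T}\frac{\langle y,v\rangle^2}{v^TYv}.\tag{1}$$

Let $f$ be admissible and $B\subset[n]$. A nonempty set $A\subset[n]$ is *$(\tau,\delta,\theta,B)$-soft* if for each $j\in A$ there is $v\in V$ with
$$v_j=1,\qquad\|v\|^2\le1/\tau,\qquad q(v)\le\delta/\tau,\qquad\theta\sum_{i\notin B}v_i^2\le\delta/\tau.\tag{2}$$
Geometrically, point $j$ is nearly an affine combination of the other points. When $\theta=\delta$ and $B=\emptyset$, the last condition is redundant, and we say that $A$ is *$(\tau,\delta)$-soft*.

**Lemma 3.4.** Let the labels be typical, and let $A$ be $(\tau,\delta,\theta,B)$-soft with $\delta\le\tau/800$ and $n^{-3/4}\le\theta\le1/4$. Form $S_0$ by selecting each point independently with probability $\theta$. Put $S=S_0\setminus B$ and $T=[n]\setminus S$. With probability at least $0.9$,
$$n\theta/2\le|S_0|\le2n\theta,\qquad|S_0\cap B|\le100\,\theta|B|,$$
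and at least $|A|/2$ diagonal entries of $(X_f+3\delta I)_T^{-1}$ are $\gtrsim\tau/\delta$.

*Proof.* The size bounds fail with probability at most $0.01+o(1)$. For $v$ as in (2), let $v_S$ be its restriction to $S$. Then $\mathbb E\|v_S\|^2\le\delta/\tau$. By two applications of Markov's inequality, with probability at least $0.98$ at least half of these vectors satisfy $\|v_S\|^2\le100\delta/\tau$.

For such a vector put $u=v_S-(\mathbf 1^Tv_S/|T|)\mathbf 1_T\in V$. Since $|S|\le|T|$, we have $\|u\|^2\le2\|v_S\|^2\le1/4$. So $v'=v-u$ lies in $V_T$ and has $v'_j\ge1/2$. By Lemma 3.2(b),
$$q(v')+3\delta\|v'\|^2\le2q(v)+2q(u)+6\delta(\|v\|^2+\|u\|^2)\lesssim\delta/\tau.$$
Now apply (1) with $y=e_j$. ∎

For a profile $g$ and a matrix $G\succeq0$, define
$$\beta(g,G)=\sup_y\mathbb P(\|w-y\|_G\le6),$$
where the coordinates of $w$ are the values of $g$ at independent uniform labels. We estimate $\beta$ by the Fourier method for concentration functions; compare [7].

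**Lemma 3.5.** Suppose that $\mathbb P(|g(u)-g(u')|\ge b)\ge p$ with $b\ge1/n$. Suppose also that $G_{jj}\ge\gamma$ on a set $A$ of $a\ge1$ indices, and that $b^2\gamma(1+pa)\ge\ell^2$. Then
$$-\log\beta(g,G)\gtrsim\kappa:=a\min(p,\gamma/\|G\|).$$

*Proof.* Let $y=w-w'$, where $w'$ is an independent copy of $w$. Then $\beta^2\le\mathbb P(y^TGy\le144)$, and the coordinates of $y$ are independent and symmetric.

*Case $\kappa\le\ell^2$.* By the Paley–Zygmund inequality, with probability at least $\min(pa,1)/8$ more than $pa/2$ indices $j\in A$ have $|y_j|\ge b$. On this event $\sum_jy_j^2G_{jj}\ge\ell^2/4$.

Now condition on all $|y_j|$. The form $y^TGy$ has mean $\sum_jy_j^2G_{jj}$, and its second moment is at most three times the squared mean. So it exceeds half its mean with probability at least $1/12$. Hence $-2\log\beta\ge\min(pa,1)/96\gtrsim\kappa$.

*Case $\kappa>\ell^2$.* Choose $b'\ge b$ such that $\mathbb P(b'\le|y_1|<2b')\ge p':=p/(2\ell)$. Let $\eta$ have the law of $y_1$ conditioned on this event. Put
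$$\lambda=\frac{\kappa}{512\,\ell},\qquad t=\frac{8\lambda}{p'a\,b'^2\gamma}.$$
Then $tb'^2\gamma\le1$, $\lambda\to\infty$ and $t=o(\lambda)$.

Let $\zeta\sim N(0,G)$ and $\Phi(\zeta)=\sum_{j\in A}\mathbb E_\eta[1-\cos(\sqrt{2t}\,\eta\zeta_j)]$. The characteristic function of $y_1$ is nonnegative, so
$$\mathbb Ee^{-t\,y^TGy}=\mathbb E_\zeta\prod_j\mathbb E_y\cos(\sqrt{2t}\,y_j\zeta_j)\le\mathbb Ee^{-p'\Phi(\zeta)}.$$
We have $\mathbb E\Phi\ge a(1-e^{-tb'^2\gamma})\ge M:=atb'^2\gamma/2=4\lambda/p'$.

Since $1-\cos x=2\sin^2(x/2)$, the function $\sqrt\Phi$ is $K$-Lipschitz in the underlying standard Gaussian vector, with $K^2=4b'^2t\|G\|$. Also $M/K^2=a\gamma/(8\|G\|)\ge\kappa/8$. Gaussian concentration gives $\mathbb E\sqrt\Phi\ge\frac34\sqrt M$, and then
$$\mathbb P(\Phi\le M/4)\le e^{-M/32K^2}\le e^{-\lambda}.$$
Therefore $\beta^2\le2e^{144t-\lambda}\le e^{-\lambda/2}$. ∎

### 3.3 The Basic Estimate

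**Proposition 3.6.** For every sufficiently large constant $C_1$, whp the following holds simultaneously for all admissible $f$ and all parameters. Let $A$ be $(\tau,\delta,\theta,B)$-soft, with $|A|=a$ and $n^{-3/4}\le\delta\le\theta\le1/4$. Let $p\le1/4$ and $\lambda=a\min(p,\tau)$. If
$$\delta\le\ell^{-C_1}\tau\,b(p)^2(1+pa)\quad\text{and}\quad|B|\le\ell^{-C_1}n\min(1,\lambda),\tag{3}$$
then $n\theta\delta\lambda\le\ell^{C_1}$.

*Proof.* The exponents hidden in this proof do not depend on $C_1$. Suppose that the labels are typical and that a counterexample exists.

By (2), (3) and Lemma 3.2(b), we have $\delta=o(\tau)$, $1/n\le\tau\le1$ and $b(p)\ge2/n$. Round $\delta,\theta$ up and $\tau$ down to powers of two. This preserves softness and changes the other inequalities only by constant factors. There remain polynomially many choices of $(p,a,\tau,\delta,\theta)$.

Let $g$ be the $\delta$-code of $f$. On $V$ we have $\delta I\preceq X_g+2\delta I\preceq X_f+3\delta I$. Draw $S_0$ as in Lemma 3.4, and put $G=(X_g+2\delta I)_T^{-1}$. Then $\|G\|\le1/\delta$. By Lemmas 3.4 and 3.5, with probability at least $0.9$ the size bounds of Lemma 3.4 hold, $|S|\ge n\theta/4$, and
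$$-\log\beta(g,G)\gtrsim\lambda.\tag{4}$$

For $i\in S$ let $w_i=(g(U_{ij}))_{j\in T}$. If $i,i'\in S$ and $v\in V_T$, then
$$\langle w_i-w_{i'},v\rangle=(e_i-e_{i'})^T(X_g+2\delta I)v.$$
The form $X_g+2\delta I$ is at most $12$ on $e_i-e_{i'}\in V$. The Cauchy–Schwarz inequality and (1) give
$$\|w_i-w_{i'}\|_G\le6\qquad\text{for all }i,i'\in S.\tag{5}$$

Now reverse the order of exposure. Fix the parameters, the sets $S\subset S_0$ and the code, and reveal the labels inside $T$. They determine $G$, while the rows $w_i$ remain independent. So (4) and (5) hold together with probability at most $\exp(-n\theta\lambda\ell^{-C})$, for an absolute constant $C$.

Given $S_0$, the logarithm of the number of choices of $S$ and of the code is
$$\lesssim n\theta\lambda\ell^{-C_1}+1/\delta\lesssim n\theta\lambda\ell^{-C_1}.$$
Here we used (3) and the failure of the conclusion. That failure also gives $n\theta\lambda\ge\ell^{C_1}$. For large $C_1$, the union bound over all choices is therefore $o(1)$. So a counterexample exists with probability $o(1)$. ∎

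We fix such a constant $C_1$ from now on.

## 4 Solutions of Low Rank

In this section the labels are typical and satisfy Proposition 3.6. The hidden exponents may depend on the constant $c$ below.

**Proposition 4.1.** Fix $c>0$. Whp every admissible $f$ with nullity $k\ge\sqrt n\,\ell^{-c}$ satisfies $\sigma(p)\le\ell^{-c}$ for $p_0\le p\le1/4$.

The proof occupies this introduction and Sections 4.1 and 4.2. Suppose that $\sigma(p)>\ell^{-c}$, and write $b=b(p)$. By Lemma 3.2, $b^2\approx1/(np)$.

Let $P$ be the orthogonal projection onto the null space of $q$ in $V$. Let $\tau_a$ be its $a$-th largest diagonal entry, and put $\mu_a=a\tau_a$. If $\tau_a>0$, the vectors $v^j=Pe_j/P_{jj}$ show that the corresponding $a$ indices are $(\tau_a,\delta)$-soft for every $\delta$.

If $\mu_a\ge n^{0.4}$, apply Proposition 3.6 with
$$\delta=\theta=\ell^{-C_1}\tau_ab^2(1+pa)\approx\frac{\mu_a(1+pa)}{n\,pa}.$$
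It gives
$$\mu_a^2\Big(\frac{1+pa}{pa}\Big)^2\min(pa,\mu_a)\lesssim n.$$
The minimum cannot be $\mu_a$, because $\mu_a^3\ge n^{1.2}$. Hence for every $a$,
$$\mu_a\lesssim n^{0.4}+\sqrt n\,\frac{\sqrt{pa}}{1+pa}.\tag{6}$$

Since $\sum_a\mu_a/a=k$, some $a$ has $\mu_a\gtrsim\sqrt n$. Fix this $a$, let $A$ be the corresponding set of indices, and put $\tau=\tau_a$. By (6),
$$pa\approx1,\qquad a\tau\approx\sqrt n,\qquad\tau\approx p\sqrt n,\qquad\tau b^2\approx n^{-1/2}.\tag{7}$$
This is the borderline case of the basic estimate. We exclude it in two different ways, according to the size of $np$.

### 4.1 The Dense Case

Suppose that $np\ge n^{0.01}$. We gain by protecting from deletion the points that carry most of $P$.

Let $B$ index the $\lceil n^{0.995}\rceil$ largest diagonal entries of $P$. By (6), $\sum_{i\notin B}P_{ii}\lesssim n^{0.4975}$. Hence
$$\sum_{j\in A}\sum_{i\notin B}(v^j_i)^2\le\tau^{-2}\sum_{i\notin B}P_{ii}\lesssim\frac a\tau\,n^{-0.0025}.$$
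Take $\delta=\ell^{-C_1}\tau b^2$ and $\theta=n^{0.002}\delta$. Then at least half of $A$ forms a $(\tau,\delta,\theta,B)$-soft set. For this set $\lambda\approx1$, and (3) holds. But $n\theta\delta\lambda\approx n^{0.002}$, which contradicts Proposition 3.6.

### 4.2 The Sparse Case

Suppose that $np<n^{0.01}$. Here we gain by using a code that is coarser than the precision of the test. Put
$$\Lambda=n^{-0.48},\qquad\delta=\theta=n^{-0.51}.$$
The coding error is centered within blocks, up to a negligible rounding. It therefore affects the resolvent much less than its norm suggests.

**Lemma 4.2.** Fix $T\subset[n]$. With probability $1-o(1)$, uniformly in $T$, the following holds for every admissible $f$. Let $g$ be its $\Lambda$-code and $R=(X_g+2\Lambda I)_T^{-1}$. If $\sum_i(\Lambda R_{ii})^2\le n^{0.07}$, then
$$\|R^{1/2}(X_f-X_g)R^{1/2}\|_F\le n^{1/6}.$$

*Proof.* Fix a code and condition on the block of every label. This determines $R$ and $h_{ij}=h(U_{ij})$; put $h_{ii}=0$. We may assume that $0\preceq R\preceq I/\Lambda$, that $\sum_jh_{ij}^2\le\Lambda^2$, and that the hypothesis on $R$ holds.

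Let $B=\{i:\Lambda R_{ii}>n^{-1/4}\}$, and let $\Pi$ be the coordinate projection onto its complement. Then $\sum_{i\in B}\Lambda R_{ii}\le n^{0.32}$. For $E=X_f-X_g$ this gives
$$\|R^{1/2}(E-\Pi E\Pi)R^{1/2}\|_F\le2\|R^{1/2}(I-\Pi)\|_F\,\|E\|\,\|R^{1/2}\|\le2n^{0.16}.$$
The rounding of block means contributes $o(1)$. It remains to bound
$$\Psi(\varphi)=\|R^{1/2}\Pi\varphi(U)\Pi R^{1/2}\|_F,$$
where $\varphi$ is $f$ minus its block means.

Such a $\varphi$ is a convex combination of functions that, on each block, equal $h$ times the centered indicator of an initial segment. The logarithm of the number of these functions is $\lesssim1/\Lambda$. By convexity we need only consider them.

For one of them, $\varphi(U_{ij})=h_{ij}z_{ij}$. The $z_{ij}$ are independent and centered, and each lies in an interval of length one. Thus $\Psi=\|\sum z_{ij}M_{ij}\|_F$, where the sum is over $i<j$ outside $B$ and
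$$M_{ij}=h_{ij}R^{1/2}(e_ie_j^T+e_je_i^T)R^{1/2}.$$
We have $\langle M_{ij},M_{st}\rangle=2h_{ij}h_{st}(R_{is}R_{jt}+R_{it}R_{js})$. It follows that
$$\mathbb E\Psi^2\le4\sum_{i<j}h_{ij}^2R_{ii}R_{jj}\le2\Lambda^2\sum_iR_{ii}^2\le2n^{0.07}.$$

The matrix $(h_{st}^2)$ has norm at most $\Lambda^2$, and $\|Re_i\|^2\le R_{ii}/\Lambda$. Hence, for $i,j\notin B$,
$$\sum_{s<t}|\langle M_{ij},M_{st}\rangle|\,h_{st}\le2h_{ij}\Lambda^2\|Re_i\|\|Re_j\|\le2n^{-1/4}h_{ij}.$$
By the Schur test, the Gram matrix of the $M_{ij}$ has norm at most $2n^{-1/4}$. This bounds the squared Lipschitz constant of $\Psi$ as a function of $z$. Convex concentration gives
$$\mathbb P(\Psi>\mathbb E\Psi+n^{1/8})\le e^{-\sqrt n/4}.$$
Since $1/\Lambda=n^{0.48}$, a union bound over the codes and the extreme functions finishes the proof. ∎

*Step 1: the hypothesis of Lemma 4.2 holds.* Let $R_0=(X_f+\Lambda I)_{[n]}^{-1}$, and let $\rho_s$ be the $s$-th largest diagonal entry of $\Lambda R_0$. The vector $v=R_0e_j/(R_0)_{jj}$ satisfies $q(v)+\Lambda\|v\|^2=1/(R_0)_{jj}$. So the top $s$ indices are $(\rho_s,\delta')$-soft for every $\delta'\ge\Lambda$.

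Take $\delta'=\ell^{-C_1}\rho_sb^2$.

- If $\delta'\ge\Lambda$, then $\rho_s\ge p$, and Proposition 3.6 gives $n\delta'^2sp\lesssim1$. Hence $s\rho_s^2\lesssim np<n^{0.01}$.
- If $\delta'<\Lambda$, then $\rho_s\lesssim\Lambda np$. Hence $s\rho_s^2\lesssim n^{0.06}$.

So $\sum_s\rho_s^2\le n^{0.07}$. For the $\Lambda$-code $g$ of $f$ and any $T$, formula (1) gives $R_{ii}\le(R_0)_{ii}$, as required.

*Step 2: one test matrix for each code.* Draw $S$ as in Lemma 3.4 with $B=\emptyset$, and let $T$ be its complement. Given a $\Lambda$-code $g$, call a symmetric matrix $X'$ on $T$ *eligible* if it is positive semidefinite on $V_T$ and
$$\|X'-X_g[T]\|\le\Lambda,\qquad\|R^{1/2}(X'-X_g)R^{1/2}\|_F\le n^{1/6},$$
$$\beta\big(g,(X'+\delta I)_T^{-1}\big)\le\exp(-n^{-0.001}).$$
Eligibility depends only on $g$ and the labels inside $T$. For each code that has an eligible matrix, choose one using only this information, and put $G_g=(X'+\delta I)_T^{-1}$.

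Return to our profile $f$ and its code $g$, and put $G=(X_f+\delta I)_T^{-1}$. By (7), $b^2\tau/\delta\approx n^{0.01}$. Lemmas 3.4 and 3.5 show that, with probability at least $0.9$ over $S$, we have $|S|\ge n^{0.49}/2$ and $-\log\beta(g,G)\gtrsim1$. Outside the exceptional event of Lemma 4.2, the matrix $X_f[T]$ is then eligible. In particular $G_g$ is defined.

*Step 3: most deleted rows pass the chosen test.* Put $G'=G_g$ and $E=X_f[T]-X'$. Eligibility gives $G,G'\preceq(3\Lambda/\delta)R$. Hence
$$\|G'^{1/2}EG^{1/2}\|_F^2\le36\,n^{0.06+1/3}.$$
By (1), Cauchy–Schwarz and Lemma 3.2, $\|G^{1/2}X_fJ\|^2\le\|JX_fJ\|\lesssim1$. So all but at most $n^{0.4}$ indices $i$ satisfy $\|G'^{1/2}EGX_fJe_i\|\le1$.

Take two such indices $i,i'\in S$, and put $y=X_f(e_i-e_{i'})$. Then $\|y\|_G^2\le q(e_i-e_{i'})\le8$. The identity $G'-G=G'EG$ gives
$$\|y\|_{G'}^2\le8+2\|y\|_{G'},$$
so $\|y\|_{G'}\le4$. Replacing $f$ by $g$ in $y$ changes this norm by at most $\sqrt2\Lambda/\sqrt\delta=o(1)$. Thus, after discarding at most $n^{0.4}$ of them, the rows $(g(U_{ij}))_{j\in T}$ with $i\in S$ are pairwise within $G_g$-distance $6$.

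Given $S$ and the labels inside $T$, these rows are independent. So the probability that this happens for some code and some discarded set is at most
$$\exp\big(\ell^Cn^{0.48}+2\ell n^{0.4}-n^{-0.001}(n^{0.49}/2-n^{0.4}-1)\big)=o(1).$$
The sparse case therefore occurs with probability $o(1)$. This proves Proposition 4.1. ∎

### 4.3 The Subcritical Range

Let $X^{(p)}=I+(f1_{\mathbb U_p})(U)$ and $\eta(p)=\|J(X_f-X^{(p)})J\|+n^{-1/3}$. Apply Lemma 3.1(b) on each set $\mathbb U_{2p'}\setminus\mathbb U_{p'}$ with $p'\ge p$. This gives, with an absolute exponent,
$$\eta(p)\lesssim\max_{p'\ge p}\sigma(p')+n^{-1/3}.\tag{8}$$

The graph $\Gamma_{p_0}$ is subcritical, so whp its components have size $O(\ell)$ [8]. For $p\le p_0$, the matrix $X^{(p)}$ is then block diagonal and has norm $O(\ell)$.

Let $u$ be a unit eigenvector of $X^{(p)}$ supported on one component, with eigenvalue $\nu$. Then $\|Ju-u\|\lesssim n^{-1/2}$, so $|q(Ju)-\nu|\le\eta(p)$. Together with the min–max principle on the null space of $q$, this shows that
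$$X^{(p)}\succeq-\eta(p)I,\quad\text{and at least }k\text{ eigenvalues of }X^{(p)}\text{ are at most }\eta(p).\tag{9}$$

**Proposition 4.3.** The conclusion of Proposition 4.1 holds for $p_1\le p\le1/4$.

*Proof.* Since $b$ is nonincreasing, it suffices to show that $b(p_1)\le\ell^{-c}/2$. Suppose otherwise, and put $\tau=\ell^{-2}$ and $\delta=\ell^{-2c-C_1-3}$. Proposition 4.1 with a larger constant, together with (8), gives $\eta(p_0)\le\delta/2$.

By (9), there are $a\gtrsim\sqrt n$ components of $\Gamma_{p_0}$ that support a unit vector $u$ with $q(Ju)\le\delta$. In each of them choose $j$ with $|u_j|$ largest. The vectors $Ju/(Ju)_j$ show that these $a$ indices are $(\tau,\delta)$-soft.

Condition (3) holds with $p=p_1$. But $n\delta^2ap_1\gtrsim n^{0.1}$, which contradicts Proposition 3.6. ∎

*Proof of Theorem 2.5.* By Lemma 3.2, a multiple of $D$ has off-diagonal entries $1-f(U_{ij})$, where $f$ has nullity at least $\sqrt n\,\ell^{-c-1}$. Proposition 4.3 gives $|f|\le\ell^{-c}$ outside $\mathbb U_{p_1}$. Whp each half of $\mathbb U_{p_1}$ contains at most $2n^{0.6}$ labels. ∎

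## 5 Conclusions

For almost every full ranking, both feasibility questions of [12] have the same answer: a solution exists exactly when $r\ge n-L(\pi)$. The threshold is determined by about $\sqrt n$ of the $\binom n2$ ranks. It is attained by merging the shortest pairs and making the longest pairs antipodal, and no other adjustment of the distances saves a further dimension.

The construction uses ties. For strict realizations, our result therefore places the typical dimension between $n-L$ and $n-2$, and its position in this range remains open.

## Appendix A. Proof of Theorem 2.4

**Roadmap.** By Proposition 2.2 and Lemma 3.2, we must show that whp no admissible profile has nullity $k\ge L$. We first show that such a profile is a small perturbation of the construction in Proposition 2.2, and that $k=L$. That construction has nullity $L-1$, because the linear relations $x_u+x_v=0$ of its long pairs are not affine relations. We then show that no small monotone perturbation recovers the missing dimension.

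We need one more estimate.

**Lemma A.1.** Let $N\le2\ell\sqrt n$. Let $(a_i,a_i')$, $i\le N$, be independent pairs of random vectors, with norms at most one and second moment matrices at most $I/n$. Let $x$ be fixed with $\|x\|\le1$. With probability at least $1-e^{-\ell^3}$,
$$\Big|\sum_i\langle x,a_i\rangle\Big|\lesssim1,\qquad\Big|\sum_{i\ne j}\langle a_i,a_j'\rangle\Big|\lesssim1,\qquad\sum_i\Big\langle a_i,\sum_{j\ne i}a_j'\Big\rangle^2\lesssim1.$$

*Proof.* All the means have norm at most $n^{-1/2}$, so the first bound is Bernstein's inequality.

Put $y_i=\sum_{j<i}a_j'$ and $\zeta_i=\langle a_i,y_i\rangle$. The same inequality, applied conditionally on $a_i$, gives $|\zeta_i|\lesssim1$. It also gives $|\langle\mathbb Ea_i,y_i\rangle|\lesssim n^{-1/2}$ and $\|y_i\|^2\lesssim\sqrt n$. These bounds hold for all $i$ outside probability $O(Ne^{-\ell^4})$.

Until one of the last two bounds fails, the conditional mean and second moment of $\zeta_i$ given the past are $\lesssim n^{-1/2}$. Stop at that time. Apply Freedman's inequality to $\min(\zeta_i,K)$, $\min(-\zeta_i,K)$ and $\min(\zeta_i^2,K^2)$, where $K\lesssim1$ is the bound on $|\zeta_i|$. This gives $|\sum\zeta_i|\lesssim1$ and $\sum\zeta_i^2\lesssim1$. Reversing the order handles the terms with $j>i$. ∎

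**Step 1: reduction to a largest matching window.** Call an edge of $\Gamma_{p_2}$ *colliding* if it meets another edge of $\Gamma_{p_2}$. Whp the following hold.

1. Each component of $\Gamma_{p_1}$ has at most two edges, and at most $n^{0.21}$ components have two.
2. We have $L\ge\sqrt n/\ell$. The graph $\Gamma_{p_2}$ contains every matching window and its boundary pairs, and the positions of its edges are at most $2\ell\sqrt n$ in absolute value.
3. There are at most $\ell^3$ colliding edges. None has position within $\sqrt n/\ell^2$ of zero, and no two have positions within $n^{0.21}$ of each other.

For item 1, the expected numbers of connected subgraphs with three and with two edges are $O(n^{-0.2})$ and $O(n^{0.2})$. Item 2 follows from Proposition 2.3 and Chernoff's bound.

For item 3, count among the positions of absolute value at most $2\ell\sqrt n$. The first two expectations are $O(\ell^2)$ and $O(1/\ell)$. Two nearby colliding edges either meet each other, meet a common edge, or have two different partners. The total expectation of these configurations is $O(\ell^3n^{-0.29})$.

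Suppose now that $f$ is admissible with $k\ge L$. Let $\eta$ be an arbitrarily small fixed negative power of $\ell$. By Proposition 4.3 and (8), we have $\eta(p_1)\le\eta$, and $\sigma(p)\le\eta$ for $p\ge p_1$.

Define the *weight* of a component of $\Gamma_{p_1}$ as $(\sum f(U_\alpha)^2)^{1/2}$, where the sum is over its edges. The only eigenvalue of its block that can be below one is one minus its weight. By (9), all weights are at most $1+\eta$, and at least $k$ are at least $1-\eta$.

The set $H=\{\alpha:|f(U_\alpha)|\ge1-\eta\}$ is a window, and $|H|\ge k-n^{0.21}$. If a pair $\alpha$ meets a different pair belonging to $H$, then $|f(U_\alpha)|\le2\sqrt\eta$. So $H$ is a matching. Extend it to a maximal matching window $H^*$. Then $|H^*\setminus H|\le n^{0.21}$.

By maximality, each boundary pair of $H^*$ meets some $\alpha'\in H^*$. If $\alpha'\notin H$, then $\alpha'$ is a colliding edge within $n^{0.21}$ positions of a boundary pair, which is also colliding. This contradicts item 3.

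So both boundary pairs meet $H$. By monotonicity,
$$|f(U_\alpha)|\le2\sqrt\eta\qquad\text{for all }\alpha\notin H^*.\tag{10}$$
Every component of weight at least $1-\eta$ must therefore contain a pair of $H^*$. Hence $k=|H^*|=L$, and $|f|=1+o(1)$ on the labels of $H^*$.

**Step 2: a Schur complement.** Call the noncolliding long pairs of $H^*$ *marked*, and let $S$ be the set of their points. Then $\sqrt n/\ell^2\le|S|\le4\ell\sqrt n$. Delete one point from each unmarked pair of $H^*$, and let $T$ consist of the remaining points outside $S$. Each deletion lowers the nullity by at most one. So $q$ has nullity at least $|S|/2$ on $V_{S\cup T}$.

For each multiple $t$ of $1/Q$ in $(0,1)$, let $m_t=\mathbb P(u<t\mid u\notin\mathbb U_{p_2})$, and define
$$\varphi_t(u)=\frac{1_{\{u<t\}}-m_t}{\ell^C\sqrt{1+n\min(t,1-t)}}.$$
Since $|m_t-t|=O(p_2)$, Lemma 3.1(b) gives $\|\varphi_t(U)\|\le1$ for a suitable absolute constant $C$.

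Clip $f$ to $[-2\sqrt\eta,2\sqrt\eta]$. The result is an $o(1)$ constant plus $\sum_tc_t\varphi_t$, with $c_t\ge0$. Summing its jumps over dyadic ranges gives $\sum_tc_t\lesssim\sqrt\eta$.

Multiples of $\mathbf 1\mathbf 1^T$ vanish on $V$. By (10), after a rescaling by $1+o(1)$, the form $q$ on $V_{S\cup T}$ is therefore represented by a matrix $X$ with these properties:

- On the marked pairs its entries are $-1+o(1)$.
- Elsewhere it agrees with $I+E$, where $E=\sum_tc_t\varphi_t(U)$ and $\sum_tc_t\le\varepsilon$.

Here $\varepsilon$ can be any fixed negative power of $\ell$. The exponents hidden below do not depend on this choice.

Let $W$ be the $T\times S$ block of $E$, with columns $w_u$. Put
$$G=(I+E[T])^{-1},\qquad s=\mathbf 1-W^TG\mathbf 1,\qquad\nu=\mathbf 1^TG\mathbf 1=(1+o(1))n.$$
Minimizing the form over the $T$-coordinates, subject to total sum zero, gives the form
$$\Sigma=X[S]-W^TGW+ss^T/\nu$$
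on $\mathbb R^S$. It is positive semidefinite and has nullity at least $|S|/2$.

Let $Y$ be obtained from $E[S]-W^TGW$ by setting the $2\times2$ diagonal blocks of the marked pairs to zero. Put $z_u=(1-w_u^TGw_u)^{-1/2}=1+o(1)$. Note that $\|Y\|=O(\varepsilon)$ and $\|s\|^2/\nu=O(\varepsilon^2)$.

**Step 3: the perturbation is negligible.** We claim that whp, simultaneously for all possible $H^*$ and coefficients $(c_t)$,
$$|z^TYz|\lesssim\varepsilon,\qquad\|Yz\|\lesssim\varepsilon,\qquad|\mathbf 1^TGWz|\lesssim\varepsilon\sqrt n.\tag{11}$$

Condition on $\Gamma_{p_2}$ and its labels. Fix one of the at most $n$ maximal matching windows, make the deletions by a fixed rule, and condition also on the labels inside $T$.

The marked pairs are isolated edges of $\Gamma_{p_2}$. So all other labels incident with $S$ are independent and uniform outside $\mathbb U_{p_2}$. At these labels, $\varphi_t$ is centered and has variance at most $1/n$. Let $w_u^t=(\varphi_t(U_{uj}))_{j\in T}$, and replace this vector by zero if its norm exceeds one. For typical labels this changes nothing, and its second moment matrix remains at most $I/n$.

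Expand $G$ in its Neumann series and $z_u$ in its binomial series, and then expand both in the $c_t$. The terms of degree above $\ell$ contribute $O((2\varepsilon)^\ell)$, which is negligible. There remain $e^{O(\ell^2)}$ terms, whose coefficients have absolute sum $O(1)$. Apart from these coefficients, the terms do not depend on $(c_t)$:

- A term of $G$ is a product $M$ of matrices $\varphi_t(U)[T]$, so $\|M\|\le1$.
- A term of $z_u$ is a product $\psi_u$ of numbers $\langle w_u^t,Mw_u^{t'}\rangle$. So $|\psi_u|\le1$, and $\psi_u$ depends only on the labels between $u$ and $T$.

Both $Y$ and $W$ contain at least one further factor $c_t$. It therefore suffices to bound each individual term by $\lesssim1$, or by $\lesssim\sqrt n$ for the last expression in (11).

The entries of $\varphi_t(U)[S]$ between different marked pairs are independent of all the $\psi_u$. Their total variance is at most $|S|^2/n\lesssim1$. The scalar and vector Bernstein inequalities bound their contributions to $z^TYz$ and $Yz$.

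For the remaining terms, split the sums according to which point of each marked pair is used. Then apply Lemma A.1 with
$$a_i=\psi_uw_u^t,\qquad a_i'=\psi'_vMw_v^{t'},\qquad x=M^T\mathbf 1/\sqrt n,$$
where $u$ and $v$ are the selected points of the $i$-th marked pair. The failure probability $e^{-\ell^3}$ allows a union bound over all terms and windows. This proves (11).

**Step 4: one more positive direction.** Let $\widetilde\Sigma=\operatorname{Diag}(z)\,\Sigma\operatorname{Diag}(z)$. Then
$$\widetilde\Sigma=\bigoplus_i\begin{pmatrix}1&t_i-1\\t_i-1&1\end{pmatrix}+\operatorname{Diag}(z)\big(Y+ss^T/\nu\big)\operatorname{Diag}(z),$$
where $i$ runs over the marked pairs and $t_i=o(1)$. The diagonal blocks of $\widetilde\Sigma$ are positive semidefinite. Therefore
$$\sum_it_i\ge-O(\|s\|^2/\nu)=-O(\varepsilon^2).$$

For small enough $\varepsilon$, (11) gives $|S|/2\le s^Tz\le2|S|$. Hence
$$\mathbf 1^T\widetilde\Sigma\mathbf 1=2\sum_it_i+z^TYz+\frac{(s^Tz)^2}{\nu}\ge\ell^{-5}.$$

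Let $\mathcal N$ be the span of the vectors $e_u-e_v$ over the marked pairs $\{u,v\}$. It has dimension $|S|/2$, and $\widetilde\Sigma\succeq I$ on it. The block diagonal part of $\widetilde\Sigma$ maps $\mathbf 1$ into $\mathcal N^\perp$. So the projection of $\widetilde\Sigma\mathbf 1$ onto $\mathcal N$ has norm at most
$$2\|Yz\|+2\|s\|\,|s^Tz|/\nu\lesssim\varepsilon.$$

Choose $\varepsilon$ so small that the square of this norm is below $\ell^{-5}$. Then $\widetilde\Sigma$ is positive definite on $\mathcal N\oplus\mathbb R\mathbf 1$, and its nullity is at most $|S|/2-1$. This contradicts Step 2.

Thus whp every admissible profile has nullity at most $L-1$. Lemma 3.2 gives $r(\pi)\ge n-L$, and Proposition 2.2 gives equality. The limit law follows from Proposition 2.3. ∎
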